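# Multi-Feedback Bandit Learning with Random Probabilistic Contexts and Nonsmooth Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit with probabilistic contexts, the agent sees a probability vector over a finite bundle of contexts and earns a known utility of several noisily measured feedbacks. Yang, Yang and Ren study this model for utilities that commute with the expectation over the noise, and simulate it with randomly drawn probability vectors. We ask what regret is possible with random probability vectors when the utility does not commute, as with a deadline penalty or the minimum of two feedbacks. For Lipschitz utilities the minimax regret is $T^{4/7}$ up to logarithmic factors, for any fixed numbers of arms, contexts and feedbacks. We also determine the exponent for every Hölder smoothness $s$. It changes form at $s=2/3$ and $s=1$, and first reaches $1/2$ at $s=3/2$. Finally, we show that the original algorithm for this model has regret $\tilde\Omega(T^{3/5})$ with uniformly random probability vectors, even for a fixed linear utility.

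## 1 Introduction

A contextual bandit agent uses side information to choose among arms. Often this information comes from a classifier, so the agent knows only a distribution over the context. If each pull returns an unbiased observation of its reward, this uncertainty is mild, and square-root regret remains possible [Kirschner and Krause, 2019].

In the multi-feedback model of [Yang *et al.*, 2020], a pull returns several measurements, such as the energy and latency of a neural network on a mobile device. A known, time-varying utility converts them into a reward. That work assumes that the utility commutes with the expectation over the measurement noise. Weighted sums and products satisfy the assumption, but deadlines and bottlenecks do not. For those, the agent has to recover the feedback of each individual context from observations of mixtures.

Random probability vectors, which [Yang *et al.*, 2020] use in their simulation, appear to make this easy. Regressing $n$ feedbacks on $n$ random vectors recovers every context's feedback to accuracy $n^{-1/2}$. However, an arm is worth pulling only where it is competitive, and that may be a thin slab of the simplex. Vectors in the slab barely separate the contexts, while pulls outside it are costly.

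This paper determines the price of that conflict. For utilities of smoothness $s$, the minimax regret is $\tilde\Theta(T^{\gamma(s)})$, where

$$
\gamma(s)=\begin{cases}
1-s/2, & 0<s\le 2/3,\\
4/(4+3s), & 2/3\le s\le 1,\\
(6-2s)/(9-2s), & 1\le s\le 3/2,\\
1/2, & s\ge 3/2.
\end{cases}\tag{1}
$$

In particular, $\gamma(1)=4/7$. The size of the bundle does not appear, although it governs the exponent when a mixture is estimated from fixed weights. The upper bound uses only two moments of the feedback. Its main ingredient is a bound on the product of the two smallest eigenvalues of the design matrix, valid for every possible selection of rounds.

We apply the result to model selection with a latency deadline, where the rate is $T^{4/7}$ for that single fixed utility. We also show that the algorithm of [Yang *et al.*, 2020] attains neither $\sqrt T$ nor $T^{4/7}$ in the worst case.

## 2 Problem Formulation

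There are $K\ge2$ arms, $N\ge2$ context candidates and $J\ge1$ feedbacks. Let $\mathcal Y=[-1,1]^J$, and write $y(j)$ for the $j$th coordinate of $y$. Arm $a$ has an unknown table $\mathbf g_a=(g_{a,1},\dots,g_{a,N})\in\mathcal Y^N$. On a finite bundle, this is the kernel model with a strictly positive definite kernel.

In round $t$, the agent receives a vector $P_t$ in the probability simplex $\Delta\subset\mathbb R^N$ and a utility $U_t:\mathcal Y\to\mathbb R$. It selects an arm $a_t$. A hidden context $X_t\sim P_t$ is drawn, and the agent observes

$$
f_t=g_{a_t,X_t}+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\sigma^2I_J).
$$

The noise is independent and $\sigma>0$ is known. The expected reward and the regret are

$$
r_t(a)=\sum_{i=1}^N P_{t,i}\,U_t(g_{a,i}),\qquad R_T=\sum_{t=1}^T\Big(\max_a r_t(a)-r_t(a_t)\Big).
$$

Thus the noise is measurement error. Under the assumption $\mathbb E_\epsilon U_t(y+\epsilon)=U_t(y)$, this is exactly the regret of [Yang *et al.*, 2020]. We drop that assumption and make the following two.

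**Random probabilities.** Given the past, $P_t$ has density at most $D\ge 1$ with respect to the uniform distribution on $\Delta$. Its law may be unknown and may change over time.

**Smoothness.** Each $U_t$ belongs to the class $\mathcal U(s,L)$ of functions with $|U|\le L$ that satisfy:

- for $0<s\le1$: $|U(y)-U(y')|\le L\|y-y'\|^s$;
- for $1<s\le2$: $\|\nabla U\|\le L$ and $\|\nabla U(y)-\nabla U(y')\|\le L\|y-y'\|^{s-1}$.

The utility may depend on the past and on $P_t$.

Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $K,N,J,D,L,\sigma,s$. The horizon $T$ is known and exceeds such a constant. We write $\|v\|_V^2=v^\top Vv$, and $\lambda_1(V)\le\lambda_2(V)$ for the two smallest eigenvalues of $V$.

## 3 Algorithm

This section builds a confidence set for each arm's table and then gives the selection rule.

### 3.1 Feedback Prediction

Let $\mathcal M$ be the set of monomials $y(j)$ and $y(j)y(k)$. For $m\in\mathcal M$, put $\tilde m=m-\sigma^2$ if $m$ is a square, and $\tilde m=m$ otherwise. For a table $\mathbf y\in\mathcal Y^N$, let $m(\mathbf y)=(m(y_1),\dots,m(y_N))$. Given everything up to the choice of $a_t$, the mean of $\tilde m(f_t)$ is $\langle P_t,m(\mathbf g_{a_t})\rangle$. We therefore use the ridge estimates

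$$
V_{a,t}=I+\sum_{\tau<t:\,a_\tau=a}P_\tau P_\tau^\top,\qquad
\hat m_{a,t}=V_{a,t}^{-1}\sum_{\tau<t:\,a_\tau=a}\tilde m(f_\tau)P_\tau .
$$

With $\beta=C_0\log^{3/2}T$ for a sufficiently large constant $C_0$, the confidence set is

$$
\mathcal C_{a,t}=\big\{\mathbf y\in\mathcal Y^N:\ \|m(\mathbf y)-\hat m_{a,t}\|_{V_{a,t}}\le\beta\ \text{ for all }m\in\mathcal M\big\}.
$$

### 3.2 Two-Moment UCB with Initial Exploration

**Algorithm 1**

1. Set $n_0=\lceil T^{\gamma(s)}\rceil$.
2. In the first $Kn_0$ rounds, pull each arm $n_0$ times.
3. In every later round, pull
$$a_t\in\arg\max_a\ \max_{\mathbf y\in\mathcal C_{a,t}}\sum_iP_{t,i}U_t(y_i),$$
where a maximum over the empty set is $-\infty$.

Step 2 gives every arm observations from outside the region where it is competitive.

## 4 Regret Analysis

We state the two bounds first and then prove each of them.

### 4.1 Cumulative Regret Bounds

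**Theorem 4.1.** *Let $0<s\le3/2$. With probability at least $1-2/T$, Algorithm 1 satisfies*
$$R_T\le C\,T^{\gamma(s)}\log^4T .$$

**Theorem 4.2.** *Let $0<s\le3/2$, and let the $P_t$ be independent and uniform on $\Delta$. For every policy there are tables and utilities in $\mathcal U(s,L)$ such that*
$$\mathbb E R_T\ge c\,T^{\gamma(s)}.$$
*If $K\ge4$ and $J\ge2$, the utility can be one fixed function that depends on neither $t$ nor $T$.*

**Remark 4.1.** Since $R_T\le 2LT$, Theorem 4.1 also holds in expectation. Smoother utilities lie in $\mathcal U(3/2,L')$ for some $L'$, so they have regret $\tilde O(\sqrt T)$. The classical $\Omega(\sqrt T)$ bound already holds for a linear utility and tables that ignore the context [Lattimore and Szepesvári, 2020, Chapter 15]. This gives the last line of (1).

**Remark 4.2.** Suppose the agent is instead paid $U_t(f_t)$, where the $U_t$ are defined on $\mathbb R^J$ and bounded by a common polynomial. This is our model with the utility $y\mapsto\mathbb E\,U_t(y+\epsilon)$, whose first and second derivatives are bounded on $\mathcal Y$. The regret is then $\tilde O(\sqrt T)$. This covers the time-varying linear and product utilities of [Yang *et al.*, 2020].

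### 4.2 Proof of the Upper Bound

We use Theorem 1 and Lemma 11 of [Abbasi-Yadkori *et al.*, 2011] in the following form. Let $p_t\in\mathbb R^N$ be predictable with $\|p_t\|\le1$, and let $V_t=I+\sum_{\tau<t}p_\tau p_\tau^\top$. Let $\xi_t$ be conditionally centered and $B$-sub-Gaussian. Then, with probability at least $1-\delta$, for all $t\le T$,

$$
\Big\|\sum_{\tau<t}\xi_\tau p_\tau\Big\|_{V_t^{-1}}^2\le B^2\big(N\log(1+T)+2\log(1/\delta)\big).\tag{2}
$$

Also, deterministically,

$$
\sum_{t\le T}\|p_t\|^2_{V_t^{-1}}\le2N\log(1+T).\tag{3}
$$

**Lemma 4.3 (Concentration of Moments).** *With probability at least $1-1/T$, we have $\mathbf g_a\in\mathcal C_{a,t}$ for all $a$ and $t\le T$.*

*Proof.* Fix $m$ and put $\xi_t=\tilde m(f_t)-\langle P_t,m(\mathbf g_{a_t})\rangle$. It is conditionally centered, and $|\xi_t|\le C(1+\|\epsilon_t\|^2)$. For a suitable $B=C\log T$, conditionally on the past,
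$$\Pr(|\xi_t|>B)\le T^{-3},\qquad \mathbb E\big[|\xi_t|\mathbf 1\{|\xi_t|>B\}\big]\le1/T.$$

Let $\xi_t'$ be $\xi_t\mathbf 1\{|\xi_t|\le B\}$ minus its conditional mean. It is $B$-sub-Gaussian by Hoeffding's lemma. With probability at least $1-T^{-2}$, we have $|\xi_t-\xi_t'|\le1/T$ for all $t$. On that event, with $p_\tau=P_\tau\mathbf 1\{a_\tau=a\}$,

$$
\|\hat m_{a,t}-m(\mathbf g_a)\|_{V_{a,t}}
=\Big\|\sum_{\tau<t}\xi_\tau p_\tau-m(\mathbf g_a)\Big\|_{V_{a,t}^{-1}}
\le\Big\|\sum_{\tau<t}\xi'_\tau p_\tau\Big\|_{V_{a,t}^{-1}}+1+\sqrt N .
$$

Apply (2) with $\delta=T^{-2}$ and take a union bound over $a$ and $m$. □

The rounds assigned to an arm are selected after $P_t$ is seen, so they are not a random sample. The next lemma handles all selections at once.

**Lemma 4.4 (Eigenvalues under Arbitrary Selection).** *With probability at least $1-1/T$, the following holds for every $t\le T$ and every $S\subseteq\{1,\dots,t\}$ of size $n\ge C\log T$. The matrix $V=I+\sum_{\tau\in S}P_\tau P_\tau^\top$ satisfies*
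$$
\lambda_1\gtrsim n^3/t^2,\qquad \lambda_1\lambda_2\gtrsim n^4/t^2 .
$$

*Proof.* Let $k\in\{1,2\}$. For orthonormal $q_1,\dots,q_k$ and widths $w_l>0$, call
$$\{p\in\Delta:|\langle p,q_l\rangle|\le w_l\text{ for }l\le k\}$$
a *box*.

We first bound the probability of a box. Let $P$ be uniform on $\Delta$, and let $\rho$ be independent with density $N\rho^{N-1}$ on $[0,1]$. Then $\rho P$ is uniform on $\{x\ge0:\sum_i x_i\le1\}$, a subset of the unit ball with volume $1/N!$. If $P$ satisfies the inequalities of the box, so does $\rho P$. Hence, given the past, $P_\tau$ falls in the box with probability at most
$$\pi=D\,N!\,2^N\prod_l w_l .$$

Let $Z$ count the $\tau\le t$ with $P_\tau$ in the box. Successive conditioning gives $\mathbb E e^Z\le e^{2t\pi}$, so $\Pr(Z>2t\pi+x)\le e^{-x}$. Take a $1/T$-net of the orthonormal $k$-tuples, and widths in $\{1/T,2/T,\dots,6\}$. This gives $T^{O(1)}$ boxes. With probability at least $1-1/T$, for all these boxes and all $t$,

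$$
Z\le Ct\prod_lw_l+C\log T.\tag{4}
$$

Now fix $S$. Let $q_l$ be orthonormal eigenvectors for the $\lambda_l$, and put $w_l=2\sqrt{\lambda_l/n}$. Since $1\le\lambda_l\le n+1$, we have $2/\sqrt T\le w_l\le3$. Since $\sum_{\tau\in S}\langle P_\tau,q_l\rangle^2\le\lambda_l$, at most $n/4$ indices in $S$ violate the $l$th inequality of this box.

At least $n/2$ of the selected vectors therefore lie in the box. The box is contained in a net box with widths at most $w_l+2/T\le2w_l$. By (4) and the lower bound on $n$,
$$n\lesssim t\prod_{l\le k}\sqrt{\lambda_l/n}.$$
The cases $k=1$ and $k=2$ are the two claims. □

The next lemma converts moment errors into a reward error. For $s>1$, a large reward error forces the errors in the first and second moments to span a large parallelogram. The product $\lambda_1\lambda_2$ limits its area.

**Lemma 4.5 (Confidence Width).** *Let $V\succeq I$. Suppose $\mathbf y,\mathbf g\in\mathcal Y^N$ satisfy $\|m(\mathbf y)-m(\mathbf g)\|_V\le b$ for all $m\in\mathcal M$. For $p\in\Delta$ and $U\in\mathcal U(s,L)$, put $E=|\sum_ip_i(U(y_i)-U(g_i))|$. If $s\le1$, then $E\lesssim b^s\lambda_1^{-s/2}$. If $1<s\le3/2$, then*

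$$
E\lesssim b^s\lambda_1^{-s/2}+b\|p\|_{V^{-1}}+b\,\lambda_1^{s-3/2}(\lambda_1\lambda_2)^{-(s-1)/2}.\tag{5}
$$

*Proof.* Put $v_i=y_i-g_i$, and relabel the contexts so that $h=\max_i\|v_i\|=\|v_1\|$. The linear monomials give $h\le\sqrt J\,b\lambda_1^{-1/2}$. This proves the case $s\le1$.

Let $s>1$. Define
$$z_i=(y_i+g_i)/2,\qquad \zeta_i=z_i-z_1,\qquad \eta=\max_i\|v_i\|\|\zeta_i\|.$$
The segment from $g_i$ to $y_i$ stays within $\|\zeta_i\|+\|v_i\|$ of $z_1$. Therefore

$$
|U(y_i)-U(g_i)-\langle\nabla U(z_1),v_i\rangle|\le L\|v_i\|(\|\zeta_i\|+\|v_i\|)^{s-1}\le L(h^{2-s}\eta^{s-1}+h^s).
$$

By Cauchy–Schwarz, $|\sum_ip_iv_i(j)|\le b\|p\|_{V^{-1}}$ for each $j$. Hence

$$
E\lesssim h^s+b\|p\|_{V^{-1}}+h^{3-2s}(h\eta)^{s-1}.
$$

Since $3-2s\ge0$, it remains to prove that $h\eta\lesssim b^2(\lambda_1\lambda_2)^{-1/2}$.

Assume $\eta>0$. As $\zeta_1=0$, we may assume that $\eta$ is attained at $i=2$. Let $\nu=v_1/h$. Choose a sign so that $v_2$ and $\pm\zeta_2$ make an angle of at most $90^\circ$, and let $\nu'$ be their unit bisector. Then $|\langle\nu',v_2\rangle\langle\nu',\zeta_2\rangle|\ge\eta/2$. Define $A,B\in\mathbb R^N$ by

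$$
A_i=\langle\nu,v_i\rangle,\qquad
B_i=\langle\nu',y_i-z_1\rangle^2-\langle\nu',g_i-z_1\rangle^2=2\langle\nu',v_i\rangle\langle\nu',\zeta_i\rangle .
$$

Both are combinations of the vectors $m(\mathbf y)-m(\mathbf g)$ with bounded coefficients, so $\|A\|_V,\|B\|_V\lesssim b$.

We have $A_1=h$, $B_1=0$ and $|B_2|\ge\eta$. The parallelogram spanned by $A$ and $B$ thus has area at least $|A_1B_2-A_2B_1|\ge h\eta$. The map $V^{1/2}$ multiplies two-dimensional areas by at least $\sqrt{\lambda_1\lambda_2}$. It follows that
$$h\eta\sqrt{\lambda_1\lambda_2}\le\|A\|_V\|B\|_V\lesssim b^2.\qquad\square$$

*Proof of Theorem 4.1.* Write $\gamma=\gamma(s)$, and work on the events of Lemmas 4.3 and 4.4. The initial rounds cost $O(T^\gamma)$. In a later round, the optimistic value of $a_t$ is at least $\max_ar_t(a)$. The regret of that round is therefore bounded by Lemma 4.5 with $V=V_{a_t,t}$, $p=P_t$ and $b=2\beta$.

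Suppose the selected arm has been pulled $n\ge n_0$ times. Apply Lemma 4.4 once to its initial pulls, with $t=Kn_0$, and once to all its pulls. This gives

$$
\lambda_1\gtrsim\Lambda(n):=\max\{n_0,\ n^3/T^2\},\qquad\lambda_1\lambda_2\gtrsim n^4/T^2 .
$$

We sum each term of (5) over the pulls of one arm, using $\sum_{n\le T}F(n)\lesssim\log T\cdot\max_{n\le T}nF(n)$.

*First term.* The function $n\Lambda(n)^{-s/2}$ increases up to $n_1=(n_0T^2)^{1/3}$ and equals $T^sn^{1-3s/2}$ afterwards. For $s\le2/3$, its maximum is $T^{1-s/2}=T^\gamma$. For $s\ge2/3$, its maximum is at $n_1$, so

$$
n\Lambda(n)^{-s/2}\le T^{2/3+\gamma(1/3-s/2)}.\tag{6}
$$

This is at most $T^\gamma$ whenever $\gamma\ge4/(4+3s)$. For $s\le1$ that holds with equality. For $1<s\le3/2$ it holds because
$$(6-2s)(4+3s)-4(9-2s)=6(s-1)(2-s)\ge0.$$

*Second term.* By (3) and Cauchy–Schwarz, the sum of $\|P_t\|_{V^{-1}}$ is $O(\sqrt{T\log T})$, and $\gamma\ge1/2$.

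*Third term, for $s>1$.* The calculation leading to (6) also gives $n\Lambda(n)^{-1/2}\le T^{2/3-\gamma/6}$. Hence

$$
n\Lambda(n)^{s-3/2}\Big(\frac T{n^2}\Big)^{s-1}
=T^{s-1}\big(n\Lambda(n)^{-1/2}\big)^{3-2s}
\le T^{s-1+(3-2s)(2/3-\gamma/6)}=T^\gamma .
$$

Summing over arms gives $R_T\lesssim\beta^{3/2}T^\gamma\log T\lesssim T^\gamma\log^4T$. □

### 4.3 Proof of the Lower Bound

Let the $P_t$ be independent and uniform, and put $u_t=2P_{t,1}-1$. Since $P_{t,1}$ has density $(N-1)(1-x)^{N-2}$, we have $\Pr(|u_t|\le w)\asymp w$ for $0<w\le1$.

Write $[y,y']$ for the table equal to $y$ in context 1 and $y'$ in all other contexts. Its expected reward is

$$
\tfrac12\big(U(y)+U(y')\big)+\tfrac{u_t}2\big(U(y)-U(y')\big).\tag{7}
$$

Fix a point $z$ and a unit vector $d$, and let $\mathbf g^\theta=[z+\theta d,\ z-\theta d]$. Let $Q_{u,\theta}$ be the law of its feedback when $u_t=u$. This feedback says little about $\theta$ when $u$ and $\theta$ are both small.

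**Lemma 4.6 (Information in One Pull).** *For $0\le\theta\le\theta'\le1$ and $|u|\le1$,*
$$\mathrm{KL}(Q_{u,\theta}\,\|\,Q_{u,\theta'})\lesssim(\theta'-\theta)^2(u^2+\theta'^2).$$

*Proof.* Under the reference law $\mathcal N(z,\sigma^2I)$, the variable $Z=\langle f-z,d\rangle/\sigma$ is standard normal. With $x=\theta/\sigma$, the density of $Q_{u,\theta}$ relative to that law is
$$\ell_x=e^{-x^2/2}(\cosh xZ+u\sinh xZ).$$
For $0\le x\le1/\sigma$,
$$\ell_x\gtrsim e^{-|Z|/\sigma},\qquad |\partial_x\ell_x|\le(x+xZ^2+|uZ|)\,e^{|Z|/\sigma}.$$
Now use $\mathrm{KL}\le\chi^2=\mathbb E[(\ell_{\theta/\sigma}-\ell_{\theta'/\sigma})^2/\ell_{\theta'/\sigma}]$ and the mean value theorem. □

**Lemma 4.7 (Two Environments).** *Let $0<h\le w\le1/4$, $0\le\theta\le w$ and $Tw^3h^2\le1$. Consider environments 0 and 1 that differ only in arm 1, whose table is $\mathbf g^\theta$ and $\mathbf g^{\theta+h}$ respectively. Suppose $U_t$ is a function of $P_t$, and that the following hold.*

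*(a) On rounds with $|u_t|\le w/2$, arm 1 always beats all other arms by at least $\Gamma$ in one environment, and is always at least $\Gamma$ below the best arm in the other.*

*(b) In environment 0, on rounds with $|u_t|>2w$, pulling arm 1 costs at least $c_0|u_t|$.*

*Then every policy has $\mathbb ER_T\gtrsim\min\{Tw\Gamma,\ h^{-2}\}$ in one of the environments, with a constant that may depend on $c_0$. If the policy never pulls arm 1 when $|u_t|>2w$, the bound improves to $\mathbb ER_T\gtrsim Tw\Gamma$.*

*Proof.* For the first claim we may assume $\mathbb E_0R_T\le h^{-2}$. By the chain rule and Lemma 4.6, the laws of the whole history satisfy

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\lesssim h^2\,\mathbb E_0\sum_t\mathbf 1\{a_t=1\}(u_t^2+4w^2).
$$

Rounds with $|u_t|\le2w$ contribute $O(h^2\cdot w^2\cdot wT)=O(1)$. On the other rounds $u_t^2+4w^2\le2|u_t|$, so by (b) they contribute $O(h^2\mathbb E_0R_T)=O(1)$. In the setting of the second claim they contribute nothing. In both cases the divergence is at most a constant $C_1$.

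The Bretagnolle–Huber inequality states that $\mathbb P(F)+\mathbb Q(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ for every event $F$ [Lattimore and Szepesvári, 2020, Theorem 14.2]. Apply it conditionally on $P_t$, which is independent of the earlier history. Take $F=\{a_t=1\}$ or its complement, according to which environment favors arm 1.

By (a), the expected regrets of round $t$ in the two environments add up to at least $\frac12e^{-C_1}\Gamma\Pr(|u_t|\le w/2)$. Summing over $t$ finishes the proof. □

*Proof of Theorem 4.2.* Take $z=0$, let $d$ be the first coordinate vector, and write $\gamma=\gamma(s)$. Put

$$
\Gamma=\tfrac12\big((\theta+h)^s-\theta^s\big),\qquad\mu=-\theta^s-\Gamma,
$$

with the following parameters.

| Range | $w$ | $h$ | $\theta$ | Order of $\Gamma$ |
|---|---|---|---|---|
| $s\le2/3$ | $1/4$ | $T^{-1/2}$ | $0$ | $T^{-s/2}$ |
| $2/3<s\le1$ | $T^{-s/(4+3s)}$ | $w^{2/s}$ | $0$ | $w^2$ |
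| $1<s\le3/2$ | $T^{-1/(9-2s)}$ | $w^{3-s}$ | $w$ | $w^2$ |

In the last two rows, $Tw^3=h^{-2}=T^\gamma$. Thus in every row, for large $T$, the numerical conditions of Lemma 4.7 hold, $\Gamma\le w/4$, $|\mu|\le1/4$, and
$$\min\{Tw\Gamma,h^{-2}\}\gtrsim T^\gamma.$$
It remains to choose utilities and other arms satisfying (a) and (b). The utilities below lie in $\mathcal U(s,L)$ after multiplication by a constant.

*A fixed utility, for $K\ge4$ and $J\ge2$.* Let $U(y)=y(2)-|y(1)|^s$. Arm 1 has reward $\mu+\Gamma$ in environment 0 and $\mu-\Gamma$ in environment 1. Using only the second coordinate, (7) lets us give arms 2, 3 and 4 the rewards

$$
\mu,\qquad\mu+\tfrac12(u_t-w),\qquad\mu+\tfrac12(-u_t-w).
$$

Any further arms copy arm 2. For $|u_t|\le w/2$, the best of these rewards is $\mu$, which gives (a). For $|u_t|>2w$, pulling arm 1 costs at least $\frac12(|u_t|-w)-\Gamma\ge|u_t|/8$, which gives (b).

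*All $K\ge2$ and $J\ge1$.* Give every arm except arm 1 the table $[d,d]$. When $|u_t|\le2w$, use
$$U_t(y)=-|y(1)|^s+4(1+\mu)\big(y(1)-\tfrac12\big)_+^2 .$$
Since $\theta+h\le1/2$, arm 1 again has reward $\mu\pm\Gamma$ and the others have reward $\mu$. This gives (a). When $|u_t|>2w$, use $U_t(y)=y(1)$. Pulling arm 1 then costs at least $1/2$, which gives (b). □

**Remark 4.3.** Pulling arms that are known to be suboptimal is necessary. In the fixed-utility construction, take $s=1$, $\theta=0$, $w=T^{-1/5}$ and $h=w/2$. Tell the agent that the truth is one of the two environments. If it never pulls an arm that is suboptimal in both, the last claim of Lemma 4.7 gives regret $\Omega(T^{3/5})$.

## 5 Applications

We now treat specific utilities, and then the original algorithm for this model.

### 5.1 DNN Model Selection with a Deadline

In the application of [Yang *et al.*, 2020], the feedbacks are energy $e$ and latency $l$. Rescale both to $[-1,1]$. Two natural utilities are the deadline penalty $-e-(l-l_0)_+$, with $|l_0|<1$, and the bottleneck $-\max\{e,l\}$. The next result covers both.

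**Corollary 5.1.** *Let $K\ge4$, and use one fixed Lipschitz utility $U$ in every round. Suppose there are an interior point $z$ of $\mathcal Y$ with $\min U<U(z)<\max U$, and a unit vector $d$, such that $x\mapsto U(z+xd)$ has unequal one-sided derivatives at $0$. With independent uniform $P_t$, the minimax regret is $\tilde\Theta(T^{4/7})$, with constants depending on $U$.*

*Proof.* Theorem 4.1 gives the upper bound. By (7), the table $\mathbf g^x$ has reward $U(z)+x(\kappa+\kappa'u_t)+o(x)$ as $x\downarrow0$, uniformly in $u_t$, with $\kappa\ne0$.

Apply Lemma 4.7 with $\theta=0$, $w=T^{-1/7}$ and $h=w^2$. Give arm 2, and any arms beyond the fourth, the table $\mathbf g^{h/2}$. By the intermediate value theorem and (7), we can give arms 3 and 4 the rewards $U(z)+c_1(\pm u_t-w)$ for a small constant $c_1>0$.

For $|u_t|\le w/2$, arms 3 and 4 are at least $c_1w/2$ below $U(z)$, while arms 1 and 2 are within $O(w^2)$ of it. The reward of arm 1 minus that of arm 2 is $\mp\kappa h/2+o(h)$ in the two environments. So (a) holds with $\Gamma=|\kappa|h/4$. In environment 0, arm 1 has reward $U(z)$, so (b) holds with $c_0=c_1/2$. Finally, $Tw\Gamma\asymp h^{-2}=T^{4/7}$. □

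### 5.2 Comparison with Probabilistic Contextual UCB

Take one feedback, a linear utility of slope 1, the standard basis vectors $\phi_i$ as features, and ridge parameter 1. The algorithm of [Yang *et al.*, 2020] then maximizes

$$
\langle P_t,\hat{\mathbf g}_{a,t}\rangle+\beta'W_{a,t},\qquad W_{a,t}=\sum_iP_{t,i}\|\phi_i\|_{V_{a,t}^{-1}}.\tag{8}
$$

Here $\hat{\mathbf g}_{a,t}$ is the ridge estimate. At a fixed confidence level, $\sqrt{(\log T)/2}\le\beta'\lesssim\sqrt{\log T}$.

Their Theorem 4.1 states a square-root regret bound for this rule. Its proof, at their inequality (22), treats $x\mapsto x^\top V^{-1}x$ as monotone on the nonnegative orthant, which fails when $V^{-1}$ has negative entries. Random probability vectors do not restore the bound.

**Proposition 5.2.** *There is a fixed instance with $K=3$, $N=2$, a linear utility and independent uniform $P_t$ on which rule (8) has $\mathbb ER_T\gtrsim T^{3/5}/\sqrt{\log T}$.*

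*Proof.* Let $\sigma=\kappa=1/100$, and take the tables $(0,0)$, $(\kappa,-\kappa)$ and $(-\kappa,\kappa)$. Up to a common additive constant, the rewards are $0$, $\kappa u_t$ and $-\kappa u_t$, with $u_t$ uniform on $[-1,1]$.

The observation noise is $\sqrt2\kappa$-sub-Gaussian. By (2), with probability $1-o(1)$, we have $\|\hat{\mathbf g}_{a,t}-\mathbf g_a\|_{V_{a,t}}\le\beta'/2$ for all $a,t$. We work on this event and that of Lemma 4.4. By Chernoff bounds we may also assume the following for all $t\ge T^{1/5}/2$:

- each of $u_\tau\ge1/2$ and $u_\tau\le-1/2$ occurs at least $t/5$ times before round $t$;
- at least $t^{4/5}/4$ rounds $\tau\in[t/2,t)$ have $|u_\tau|\le t^{-1/5}$.

Since $\|P_t\|_{V_{a,t}^{-1}}\le W_{a,t}$, each index exceeds its true reward by between $\beta'W_{a,t}/2$ and $3\beta'W_{a,t}/2$. Put $b_{a,t}=\beta'\lambda_1(V_{a,t})^{-1/2}$, which is nonincreasing in $t$. Always $\beta'W_{a,t}\le b_{a,t}$. When $|u_t|\le1/2$, also $\beta'W_{a,t}\ge\frac{\beta'}4(\operatorname{tr}V_{a,t}^{-1})^{1/2}\ge b_{a,t}/4$. Two facts follow.

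(i) The regret of round $t$ is at most $\frac32b_{a_t,t}$.

(ii) Arm 1 is pulled if $|u_t|\le1/2$ and $b_{1,t}/8>\kappa|u_t|+\frac32\max\{b_{2,t},b_{3,t}\}$.

By (i) and Lemma 4.4,
$$R_t\lesssim\log T+\sum_n\min\{1,\beta'tn^{-3/2}\}\lesssim\log T+(\beta't)^{2/3}.$$
This is $o(t)$ for $t\ge T^{1/5}/2$. So arms 2 and 3 are each pulled $\Omega(t)$ times before such a round $t$, and Lemma 4.4 gives $b_{2,t},b_{3,t}\lesssim\beta't^{-1/2}$.

We claim that $\lambda_1(V_{1,t})\gtrsim t^{2/5}$ for $t\ge T^{1/5}$. Suppose $\lambda_1(V_{1,t})\le t^{2/5}$. By (ii), arm 1 was pulled in every round $\tau\in[t/2,t)$ with $|u_\tau|\le t^{-1/5}$. Lemma 4.4 with $n\ge t^{4/5}/4$ then proves the claim.

By (i), arm 1 is therefore pulled at $t\ge T^{1/5}$ only if $|u_t|\le C\beta't^{-1/5}$. Testing $V_{1,T}$ on the vector $(1,-1)$ gives

$$
2\lambda_1(V_{1,T})\le2+T^{1/5}+\sum_{t\le T}u_t^2\,\mathbf 1\{|u_t|\le C\beta't^{-1/5}\}.
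$$

The right side has mean $O(\beta'^3T^{2/5})$. By Markov's inequality, with probability at least $3/4$ we have $b_{1,t}\ge\omega:=c\beta'^{-1/2}T^{-1/5}$ for all $t\le T$.

By (ii), arm 1 is then pulled in every round $t\ge T/2$ with $\omega/2\le|u_t|\le\omega$. With probability $1-o(1)$ there are at least $T\omega/8$ such rounds, and each costs at least $\kappa\omega/2$. Thus $\mathbb ER_T\gtrsim T\omega^2\gtrsim T^{3/5}/\beta'$. □

## 6 Related Work

The model is due to [Yang *et al.*, 2020]. Earlier, [Kirschner and Krause, 2019] obtained square-root regret for bandits with context distributions by regressing on expected features. Both have unbiased observations of the reward. Our estimator applies the same regression to debiased moments.

Without such observations, the problem is one of partial monitoring. Finite games have regret exponents $0$, $1/2$, $2/3$ or $1$ [Bartók *et al.*, 2014]. The same holds for finite linear games [Kirschner *et al.*, 2020], and that work also proves $T^{1/2}$ and $T^{2/3}$ bounds for contextual games with linear rewards. General function classes are studied in [Balagopalan *et al.*, 2026]. In [Lattimore, 2022], games with infinitely many outcomes are constructed for every exponent in $[1/2,1]$, along with a finite game whose Rustichini regret has exponent $4/7$. That game concerns a different notion of regret, and we do not use it. The failure of optimism in structured bandits is known from [Lattimore and Szepesvári, 2017].

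Forced sampling with random covariates appears in [Goldenshluger and Zeevi, 2013]. Growth of the smallest eigenvalue underlies the analyses of greedy policies in [Kannan *et al.*, 2018; Bastani *et al.*, 2021]. Lemma 4.4 rests on the principle that points with bounded conditional densities cannot crowd into simple small sets, which is standard in smoothed analysis [Haghtalab *et al.*, 2021].

Regression on known, varying mixture weights is a classical method [Maiboroda and Sugakova, 2012]. With fixed weights, the Wasserstein estimation rate for $N$ Gaussian components is $n^{-1/(4N-2)}$ when the weights are unknown [Heinrich and Kahn, 2018; Wu and Yang, 2020], and $n^{-1/(2N)}$ when they are equal [Hundrieser *et al.*, 2025]. Our moment debiasing follows [Wu and Yang, 2020]. The loss of information in nearly balanced symmetric mixtures, recorded in Lemma 4.6, is also known [Chen, 1995; Weinberger and Bresler, 2022].

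To our knowledge, the rates in (1) and the threshold $s=3/2$ are new.

## 7 Conclusion

We determined the minimax regret exponent of multi-feedback bandits with random probabilistic contexts for every smoothness of the utility. A kink raises the regret from $\sqrt T$ to $T^{4/7}$, and smoothness $3/2$ is the least that restores the square-root rate. Two moments and a period of forced exploration attain these rates for any fixed bundle. The upper and lower bounds differ by logarithmic factors, and we have not optimized their dependence on $K$, $N$, $J$ or $D$.
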